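# Low-Carbon Electricity Investments: Guarantees at Every Equilibrium and the Exact Frontier of Concave Payment Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Coyle, Sakti and Botterud showed that a penalty payment and a supply incentive make one Nash equilibrium among renewable and storage investors socially optimal, provided that conventional supply costs are quadratic. Investors may lose money at that equilibrium, and the other equilibria are not controlled. We allow any convex nondecreasing supply cost and let the operator shed load and spill surplus. We present a mechanism with a **R**amped price and a supply **I**ncentive (RI). At every equilibrium, the system cost is within $\varepsilon$ per hour of the optimum and all investors recover their costs. An investor with net output $A$ earns at most $\beta A^2/2$ per hour. For each cost curve, we determine exactly which pairs $(\varepsilon,\beta)$ can be guaranteed, at all demand levels and for all numbers of investors, by continuous output-based payments that are concave and nondecreasing in own output. The RI mechanism attains all these pairs. As $\varepsilon\to0$, the frontier satisfies $\varepsilon\beta\to J_*^2/16$, where $J_*$ is the largest jump of the system marginal cost. When scarcity is possible, no mechanism using only physical decisions can ensure that equilibria exist and are all exactly optimal. We also obtain the sharp worst-case constant for DC networks.

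## Nomenclature

| Symbol | Meaning |
|---|---|
| $h,\ \rho_h$ | Hour of a scenario, and its probability weight |
| $z_i,\ A_{ih},\ C_i,\ f_i$ | Plan, net output, cost and profit of investor $i$ |
| $D_h,\ y_h$ | Demand and residual demand |
| $K,\ g_h,\ V$ | Conventional capacity, conventional cost, value of lost load |
| $H_h,\ P_h$ | Cost of residual demand, and price curve |
| $J,\ J_*$ | Scarcity jump and largest jump of $H'$ |

## I. Introduction

As conventional energy resources (CERs) retire, supply adequacy comes to depend on private investment in low-carbon energy resources (LERs), such as variable renewable energy (VRE) and energy storage (ES). When CER capacity runs out, the system marginal cost jumps to the value of lost load. A small amount of withheld investment can therefore earn a large rent.

Zhao et al. [1] address this with a capped price, a penalty for lost load and a quadratic supply incentive, which they call the PI mechanism. Their main result [1, Prop. 5] is that one Nash equilibrium of this mechanism is socially optimal when CER costs are quadratic. They name three limitations: the quadratic assumption, the selection of a single equilibrium, and the conflict between optimality and cost recovery. This paper treats the three together through one question:

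- *For a given convex supply cost, how close to the social optimum can every equilibrium be kept, if investors must recover their costs and their rents must stay within a quadratic supply incentive?*

### A. Related work

Paying a firm its marginal contribution to surplus aligns profit with welfare. This idea is due to Loeb and Magat [2], and Kim and Chang [3] applied it to oligopoly. Varawala et al. [4] developed it for networked electricity markets, and Karimi Gharigh et al. [5] for renewable investment. These works match private and social optimality conditions without assuming quadratic costs. At a jump of the marginal cost, however, such an alignment only makes the optimum one of the equilibria. In contrast, we bound all equilibria and find the least rent needed to do so.

Gradstein [6] and Moulin [7] studied budget balance for exactly efficient transfers based on quantities. Their positive results need polynomial or smooth curves. Anagnostides et al. [8] obtained tight price-of-anarchy bounds for cost-oblivious payments with discrete actions and a budget. Mechanisms in which producers also submit prices can achieve exact efficiency [9]. We keep the setting of [1], where investors choose only continuous physical quantities.

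Sloped scarcity curves are an established tool of market design [10], [11], and the nearest smoothings of sublinear functions are characterized in [12]. Our mechanism combines a sloped curve with the payment of [2]. What is new is the identification of the best curve, and the proof that no concave output-based rule improves on it.

### B. Our contributions

*Guarantees at every equilibrium:* For any convex nondecreasing CER cost and any finite set of investors, the RI mechanism keeps all equilibria within any prescribed $\varepsilon>0$ of the optimum. Profits are nonnegative and explicitly bounded. Equilibria exist when capital costs are positive.

*Exact frontier:* For each such cost curve, we characterize the loss and rent bounds that concave rules (Definition 1) can guarantee at all demand levels and for all numbers of investors. The RI mechanism attains them. We also give a lower bound at each fixed demand, a closed form for quadratic costs with a sufficiently steep ramp, and a network version.

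*The cost of exactness:* If a mechanism on physical decisions always has an optimal equilibrium, then for some costs it also has an equilibrium that wastes almost the whole scarcity value of LER supply. This applies to the PI mechanism.

Sections II and III give the model and the game. Section IV treats exact optimality, and Section V the RI mechanism. Section VI gives an example and Section VII concludes. Proofs are in the appendices.

## II. System model

### A. Investors

We write $h$ for a pair of scenario and hour, with weight $\rho_h>0$. There are finitely many such pairs and finitely many investors.

Investor $i$ chooses a plan $z_i$ of capacities and operations from a finite-dimensional closed convex cone $\mathcal Z_i$. Its net outputs $A_{ih}$ and its expected cost $C_i(z_i)\ge0$ are linear in $z_i$. This covers the VRE and ES models of [1], including curtailment, storage losses, daily cycles and duration limits. It also covers portfolios of these resources. Net output is negative when storage charges.

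We say that *capital costs are positive* if all sets $\{z_i\in\mathcal Z_i:C_i(z_i)\le\bar C\}$ are compact. This holds in [1] when unit capacity costs are positive.

### B. System operator

The residual demand is $y_h=D_h-\sum_iA_{ih}$, where $D_h\ge0$. The CERs have remaining capacity $K\ge0$ and a convex nondecreasing cost $g_h$ with $g_h(0)=0$. Their marginal cost at full output is $\bar\pi_h<V$, and we set $\bar\pi_h=0$ if $K=0$.

The operator dispatches CERs, sheds any shortage and spills any surplus. Its cost is

$$
H_h(y)=\begin{cases}0,&y\le0,\\ g_h(y),&0\le y\le K,\\ g_h(K)+V(y-K),&y\ge K.\end{cases}\tag{1}
$$

This function is convex with slopes in $[0,V]$. We drop $h$ when discussing one hour. The slope of $H$ jumps by $J=V-\bar\pi>0$ at $K$, and its largest jump is denoted by $J_*$.

### C. Social-optimum benchmark

The system cost and the efficiency loss are

$$
SC(z)=\sum_iC_i(z_i)+\sum_h\rho_hH_h(y_h),\qquad L(z)=SC(z)-\inf SC.
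$$

Spilling is an addition to [1]. It makes every profile of plans feasible, so the game needs no shared constraint.

For the technologies of [1] with positive capital costs, spilling does not change the optimal value. Take an optimal plan with the least total of VRE outputs and discharges. In a surplus hour we could slightly reduce a VRE output, or reduce a discharge together with the last charge at or before it in the daily cycle. Neither change raises the cost, so this plan has no surplus.

## III. Deregulated market: Game theory model

The operator announces payments $R_{ih}$, and investors then choose their plans simultaneously. Investor $i$ earns

$$f_i=\sum_h\rho_hR_{ih}-C_i.$$

An *equilibrium* is a pure-strategy Nash equilibrium. The operator knows $D_h$ and $H_h$, but not the investors' costs.

Our mechanism works in the full model. For lower bounds, the simplest markets suffice.

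**Definition 1 (Test market and concave rule).** A *test market* has one hour and $N$ VRE investors with capacity factor one. Investor $i$ supplies $q_i\ge0$ at cost $c_iq_i$, where $c_i\ge0$. A *concave rule* consists of continuous payments $R_i:\mathbb R_+^N\to\mathbb R$, each concave and nondecreasing in $q_i$. It may depend on $H$, $D$, $N$ and the investors' identities, but not on $c$.

Continuity and concavity are the standard conditions for the existence of an equilibrium [13]. A concave rule need not have a uniform price or a potential function, and it may include penalties.

**Definition 2 (Attainable guarantee).** Let $\varepsilon,\beta\in[0,\infty)$. The pair $(\varepsilon,\beta)$ is *attainable at demand $D$* if, for every $N$, some concave rule satisfies

$$
L(q)\le\varepsilon,\qquad 0\le f_i\le\tfrac12\beta q_i^2\quad\text{for all }i\tag{2}
$$

for every cost vector $c$ and every equilibrium $q$. The pair is *attainable* if it is attainable at every demand.

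The rent bound in (2) has the form of the supply incentive $\frac12aA^2$ of [1], where $a$ is the slope of the CER marginal cost.

## IV. Mechanisms with an exactly optimal equilibrium

Under the payment $R_{ih}=H_h(y_h+A_{ih})-H_h(y_h)$, a unilateral deviation changes $f_i$ and $-SC$ by the same amount. Every social optimum is then an equilibrium. Its profits are nonnegative, because the zero plan earns zero. This is the argument of [2]–[5].

Exactness of this kind always comes with a bad equilibrium.

**Proposition 1.** *Consider one hour with $D=K+d$, $d>0$, and two VRE investors with capacity factor one. Suppose that strategies consist of capacity, output, curtailment and possibly a nonnegative share of the lost load. Allow arbitrary payments and arbitrary coupled strategy sets, both independent of the unit capital costs $c_1,c_2>0$.*

*If some generalized Nash equilibrium is socially optimal for every $(c_1,c_2)$, then for every $\eta>0$ there are costs for which an equilibrium has loss at least $Jd-\eta$.*

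The PI mechanism satisfies this hypothesis by [1, Prop. 5]. Hence that result cannot be strengthened to "all equilibria are optimal" by any change of payments. We must accept some $\varepsilon>0$.

## V. RI mechanism

### A. Price curve

We measure the error of a price $p$ at residual demand $y$ by

$$
e_H(y,p)=\sup_{y'}\{H(y)+p(y'-y)-H(y')\}.\tag{3}
$$

It is zero exactly when $p$ is a subgradient of $H$ at $y$.

**Definition 3 (Price curve).** An *$(\varepsilon,\beta)$-price curve* is a nondecreasing, $\beta$-Lipschitz function $P$ with $e_H(y,P(y))\le\varepsilon$ for all $y$.

By (3), $e_H(y,p)\le\varepsilon$ if and only if $\ell_\varepsilon(y)\le p\le u_\varepsilon(y)$, where

$$
\ell_\varepsilon(y)=\sup_{w>0}\frac{H(y)-H(y-w)-\varepsilon}{w},\qquad
u_\varepsilon(y)=\inf_{s>0}\frac{H(y+s)-H(y)+\varepsilon}{s}.
$$

Define

$$
\beta_H(\varepsilon)=\sup_{x<y}\frac{\big(\ell_\varepsilon(y)-u_\varepsilon(x)\big)^+}{y-x}.\tag{4}
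$$

**Proposition 2.** *An $(\varepsilon,\beta)$-price curve exists if and only if $\beta\ge\beta_H(\varepsilon)$. In that case one such curve is*

$$P(x)=\sup_{\tau\ge0}\{\ell_\varepsilon(x+\tau)-\beta\tau\}.$$

### B. Supply incentive

Given price curves $P_h$, the RI mechanism pays LERs the uniform price $\pi_h=P_h(y_h)$ and a supply incentive:

$$
R_{ih}=\pi_hA_{ih}+I_{ih},\qquad
I_{ih}=\int_0^{A_{ih}}\big[P_h(y_h+\tau)-P_h(y_h)\big]\,d\tau.\tag{5}
$$

Where $P_h$ is affine with slope $a$, the incentive is $\frac12aA_{ih}^2$, as in [1]. CERs are still paid their own marginal cost, so they receive no scarcity price.

**Proposition 3 (Every equilibrium).** *In the full model, let each $P_h$ be an $(\varepsilon_h,\beta_h)$-price curve, and let $\bar\varepsilon=\sum_h\rho_h\varepsilon_h$.*

1. *The equilibria are exactly the minimizers of the convex function $\sum_iC_i(z_i)+\sum_h\rho_h\int_0^{y_h}P_h(\tau)\,d\tau$.*
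2. *An equilibrium exists if capital costs are positive.*
3. *Every equilibrium satisfies*

$$
L(z)\le\sum_h\rho_h\,e_{H_h}(y_h,\pi_h)\le\bar\varepsilon,\qquad
0\le f_i=\sum_h\rho_hI_{ih}\le\tfrac12\sum_h\rho_h\beta_hA_{ih}^2.
$$

An hour in which the price equals the system marginal cost adds nothing to the loss bound. If this holds in every hour, the equilibrium is exactly optimal.

### C. Optimality among concave rules

A general rule can offer different marginal payments to different investors, and these can depend on the whole output vector. The next result limits what such freedom achieves.

**Proposition 4.** *Suppose $(\varepsilon,\beta)$ is attainable at demand $D$. For all $x<y<D$, $w>0$ and $0<s\le D-x$,*

$$
\frac{H(y)-H(y-w)-\varepsilon}{w}-\frac{H(x+s)-H(x)+\varepsilon}{s}
\le\left(\sqrt{\beta(y-x)}+\sqrt{\frac{\varepsilon}{D-y}}\right)^2.\tag{6}
$$

*If $H(x)>\varepsilon$, this holds even when payments are not required to be nondecreasing.*

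The idea is that under a concave rule, every positive output vector is an equilibrium for some costs. We average the guarantee over all ways of dividing a given total output among the investors. This turns the rule into a single price curve, and the rent bound into a bound on its slope.

**Proposition 5 (Main result: exact frontier).** *For every convex nondecreasing CER cost as in Section II and all $\varepsilon,\beta\in[0,\infty)$,*

$$
(\varepsilon,\beta)\ \text{is attainable by concave rules}\quad\Longleftrightarrow\quad\beta\ge\beta_H(\varepsilon).
$$

*Every attainable pair is attained by the RI mechanism, with a price curve that depends neither on demand nor on the number of investors.*

*Proof.* Sufficiency follows from Propositions 2 and 3, since (5) is a concave rule in a test market. For necessity, let $D\to\infty$ in (6) and take the supremum over $s$ and $w$. This gives $\ell_\varepsilon(y)-u_\varepsilon(x)\le\beta(y-x)$ for all $x<y$. ∎

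### D. Explicit form of the frontier

**Proposition 6.**

1. *For every $H$ of the form (1), we have $\beta_H(0)=\infty$ and*
$$
\frac{J_*^2}{16\varepsilon}\le\beta_H(\varepsilon)\le\frac{V^2}{16\varepsilon}\quad(\varepsilon>0),\qquad
\lim_{\varepsilon\to0}\varepsilon\,\beta_H(\varepsilon)=\frac{J_*^2}{16}.
$$
2. *Let $g(p)=\frac12ap^2+bp$ with $a>0$, $b\ge0$ and $K>0$, so that $J_*=\max\{J,b\}$. If $2\beta K\ge V+aK$, then $(\varepsilon,\beta)$ is attainable if and only if*
$$
\varepsilon\ge\frac{J_*^2}{4\big(\sqrt\beta+\sqrt{\beta-a/2}\big)^2}.\tag{7}
$$
*An optimal curve equals $H'$ except on a linear ramp of slope $\beta$ across each jump.*
3. *If $(\varepsilon,\beta)$ is attainable at the single demand $D=K+d$ with $d>0$, then*
$$
\varepsilon\ge\min\left\{\frac{Jd}{8},\ \frac{J^2}{\big(4\sqrt\beta+2\sqrt{J/d}\big)^2}\right\}.\tag{8}
$$

Thus, when the scarcity jump is the largest, the constant $1/16$ is also sharp at every fixed demand above $K$ as $\beta\to\infty$.

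### E. Transmission networks

Consider a DC network with $B$ buses, with each investor at one bus. Every bus can shed any amount at unit cost $V$ and spill at no cost. Let $H(y)$ be the least dispatch cost for the residual demand vector $y\in\mathbb R^B$. It is convex and nonnegative, and it is nondecreasing and $V$-Lipschitz in each coordinate. Define $e_H$ by (3) with an inner product.

An *$(\varepsilon,\beta)$-price map* is a continuous $P:\mathbb R^B\to\mathbb R^B$ such that $e_H(y,P(y))\le\varepsilon$ and each $P_n$ is nondecreasing and $\beta$-Lipschitz in $y_n$. An investor at bus $n$ is paid by (5), using $P_n$ and integrating in the coordinate $y_n$. Test markets now have $N$ investors at each bus, and concave rules may use the outputs at all buses.

**Proposition 7.**

1. *Parts 2 and 3 of Proposition 3 hold for price maps.*
2. *If $(\varepsilon,\beta)$ is attainable, then an $(\varepsilon',\beta)$-price map exists for every $\varepsilon'>\varepsilon$.*
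3. *For $\beta>0$, the loss bound $\varepsilon=BV^2/(16\beta)$ is attainable on every $B$-bus network. No smaller bound is attainable when CER and line capacities are zero.*

So on every network, the RI mechanism comes arbitrarily close to the guarantee of any concave rule.

## VI. Example and consumer cost

### A. A scarcity hour

Take $V=3500$ and $b=20$ dollars/MWh, $a=0.004$, $K=20{,}000$ MW and $d=10{,}000$ MW. Then $J=3400$. With $\beta=1$, the formulas above give the following losses for one hour.

| Mechanism | Worst-case equilibrium loss (dollars) |
|---|---|
| PI, or exact marginal contribution (Proposition 1) | at least 34 million |
| RI, by (7) | at most 0.73 million |
| Any concave rule with the same profit bounds, by (8) | at least 0.43 million |

Under RI, an investor supplying 100 MW earns a profit between 0 and 5,000 dollars.

### B. Comparison with marginal-cost pricing

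Consider the technologies of [1] with positive capital costs and quadratic CER costs. Define consumer cost as payments to suppliers plus the cost of lost load. It equals system cost plus suppliers' profits.

At CER dispatch $p$, the CER profit under RI is $\Pi(p)=\frac12\sum_h\rho_ha_hp_h^2$. Under perfectly competitive marginal-cost pricing, the outcome is optimal and LER profits vanish [1, Prop. 1]. CERs then earn $\Pi(p^\dagger)+S$, where $p^\dagger$ is the optimal dispatch and $S\ge0$ is their scarcity rent.

First-order optimality of $p^\dagger$ gives $\Pi(p-p^\dagger)\le L\le\bar\varepsilon$. Since $\sqrt\Pi$ is a norm, every RI equilibrium satisfies

$$
\text{consumer cost}\le\text{competitive consumer cost}-S+2\bar\varepsilon+2\sqrt{\bar\varepsilon\,\Pi(p^\dagger)}+\tfrac12\sum_{i,h}\rho_h\beta_hA_{ih}^2.
$$

Consumers therefore keep the CER scarcity rent, up to the stated terms.

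## VII. Conclusion

The RI mechanism handles any convex nondecreasing supply cost, controls every equilibrium and ensures cost recovery. A positive worst-case loss is unavoidable for mechanisms based on physical decisions. Among concave rules, (4) is the exact trade-off between this loss and investors' rents when demand and the number of investors are unrestricted.

The lower bounds in Propositions 4–7 concern hourly payments based on outputs. They do not cover nonconcave payments, payments based on capacity, or price bids. As in [1], investment and operation are chosen together, investors are risk neutral, and CERs are not strategic. A closed form of the frontier for each individual network remains open.

## Appendix I: Proof of Proposition 1

We use the rectangle argument from the theory of message spaces [14].

Whenever $\bar\pi<c_1<V$ and $c_2>c_1$, the unique optimal profile is the same profile $z^*$. Investor 1 builds and supplies $d$, investor 2 builds nothing, and no load is lost.

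Fix $0<\delta<J/3$. By hypothesis, $z^*$ is an equilibrium for the costs $(V-\delta,\,V)$ and for the costs $(\bar\pi+\delta,\,\bar\pi+2\delta)$. Each investor's best-response condition involves only its own cost. So $z^*$ is also an equilibrium for $(V-\delta,\,\bar\pi+2\delta)$.

With these costs, moving the supply to investor 2 saves $(J-3\delta)d$. Taking $\delta$ small completes the proof. ∎

## Appendix II: Proof of Proposition 2

A price curve satisfies $\ell_\varepsilon(y)-u_\varepsilon(x)\le P(y)-P(x)\le\beta(y-x)$ for $x<y$. This proves necessity.

For sufficiency we use McShane's construction [15]. Since $H$ is convex with slopes in $[0,V]$, the function $\ell_\varepsilon$ is nondecreasing and

$$0\le\ell_\varepsilon\le H'_-\le H'_+\le u_\varepsilon\le V.$$

The proposed curve therefore equals $\sup_{y\in\mathbb R}\{\ell_\varepsilon(y)-\beta(y-x)^+\}$. It is finite and is a supremum of nondecreasing $\beta$-Lipschitz functions of $x$, so it has both properties. Taking $\tau=0$ gives $P\ge\ell_\varepsilon$. The condition $\beta\ge\beta_H(\varepsilon)$ gives $P\le u_\varepsilon$. ∎

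## Appendix III: Proof of Proposition 3

*Equilibrium condition.* The quantity $y_h^{-i}=y_h+A_{ih}$ does not depend on $z_i$, and

$$R_{ih}=\int_0^{A_{ih}}P_h(y_h^{-i}-\tau)\,d\tau.$$

This is concave and continuously differentiable in $A_{ih}$, with derivative $\pi_h\ge0$. Hence $z$ is an equilibrium if and only if

$$
C_i(z_i')-C_i(z_i)\ge\sum_h\rho_h\pi_h(A'_{ih}-A_{ih})\quad\text{for all $i$ and all }z_i'\in\mathcal Z_i.\tag{9}
$$

These are also the optimality conditions of the convex function in part 1.

*Loss.* Sum (9) over $i$ and use $\sum_i(A'_{ih}-A_{ih})=y_h-y_h'$. For every $z'$,

$$
SC(z)-SC(z')\le\sum_h\rho_h\big[H_h(y_h)+\pi_h(y_h'-y_h)-H_h(y_h')\big]\le\sum_h\rho_h\,e_{H_h}(y_h,\pi_h).\tag{10}
$$

*Profit.* Taking $z_i'=0$ and $z_i'=2z_i$ in (9) gives $C_i(z_i)=\sum_h\rho_h\pi_hA_{ih}$. Thus $f_i=\sum_h\rho_hI_{ih}$. Since $P_h$ is nondecreasing and $\beta_h$-Lipschitz, $0\le I_{ih}\le\frac12\beta_hA_{ih}^2$ for either sign of $A_{ih}$.

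*Existence.* A game has an equilibrium if its strategy sets are nonempty, compact and convex, and its payoffs are continuous and concave in own strategy [13]. Apply this after imposing $C_i\le\bar C=SC(0)+\bar\varepsilon+1$ on every investor.

At the resulting equilibrium, (9) and (10) hold for $z'=0$. Hence $C_i(z_i)\le SC(z)\le\bar C-1$, so the added constraints are slack. By concavity, $z$ is an equilibrium of the original game. ∎

## Appendix IV: Proof of Proposition 4

Fix $N$ and a concave rule satisfying (2).

### Step 1: Every positive output vector is an equilibrium

For $q\in(0,\infty)^N$, let $c_i(q)$ be the left derivative of $R_i$ in $q_i$. It is finite, nonnegative and Borel measurable. By concavity, $q$ is an equilibrium for the costs $c(q)$.

Write $Q=\sum_iq_i$ and $\lambda(q)=\min_ic_i(q)$. Compare $q$ with the plan in which the cheapest investor alone supplies $Q$, or another amount $Q'$. The loss bound gives

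$$
\sum_ic_i(q)q_i\le\lambda(q)Q+\varepsilon,\tag{11}
$$

$$
\lambda(q)(Q-Q')\le H(D-Q')-H(D-Q)+\varepsilon\quad\text{for all }Q'\ge0.\tag{12}
$$

In particular, $0\le\lambda(q)\le V+\varepsilon/Q$.

The profit bounds give $0\le R_i(q)\le c_i(q)q_i+\frac12\beta q_i^2$. By continuity, $R_i(0,q_{-i})\ge0$. Since $R_i(q)=R_i(0,q_{-i})+\int_0^{q_i}c_i(\tau,q_{-i})\,d\tau$, we obtain

$$
\sum_i\int_0^{q_i}\lambda(\tau,q_{-i})\,d\tau\le\sum_iR_i(q)\le\lambda(q)Q+\varepsilon+\tfrac12\beta\|q\|^2.\tag{13}
$$

### Step 2: Averaging over divisions of the total output

Let $\mathbb E_Q$ be the uniform average over $\{q>0:\sum_iq_i=Q\}$. For every nonnegative Borel function $\varphi$,

$$
\mathbb E_Q\int_0^{q_i}\varphi(\tau,q_{-i})\,d\tau=\int_0^Q(r/Q)^{N-1}\,\mathbb E_r\varphi\;dr.\tag{14}
$$

Indeed, both sides equal $(N-1)!\,Q^{1-N}$ times the Lebesgue integral of $\varphi$ over $\{q>0:\sum_iq_i\le Q\}$. Define

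$$
m(Q)=\mathbb E_Q\lambda,\qquad M_j(Q)=\frac{j}{Q^j}\int_0^Qr^{j-1}m(r)\,dr.
$$

By (14), the left side of (13) has average $QM_N(Q)$. Also $\mathbb E_Q\|q\|^2=2Q^2/(N+1)$. Therefore

$$
M_N(Q)-m(Q)\le\frac{\varepsilon}{Q}+\frac{\beta Q}{N+1}.\tag{15}
$$

So $M_N$ is finite and locally absolutely continuous on $(0,\infty)$. Almost everywhere,

$$
-M_N'(Q)=\frac NQ\big(M_N(Q)-m(Q)\big)\le\beta+\frac{N\varepsilon}{Q^2}.\tag{16}
$$

### Step 3: Comparing two levels of supply

Let $Q_1=D-y$, $Q_2=D-x$ and $\Delta=y-x$.

For a total $Q\le Q_1$, take $Q'=Q+w$ in (12). By convexity of $H$, the value $\lambda(q)$ is at least the first fraction in (6). Hence so is the average $M_N(Q_1)$.

For $Q=Q_2$, take $Q'=Q_2-s$. Then $m(Q_2)$ is at most the second fraction in (6).

By (15) and (16), the left side of (6) is therefore at most

$$
M_N(Q_1)-m(Q_2)\le\beta\Delta+\frac{N\varepsilon\Delta}{Q_1Q_2}+\frac{\varepsilon}{Q_2}+\frac{\beta Q_2}{N+1}.\tag{17}
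$$

This bound holds for every $N$. If $\varepsilon=0$, let $N\to\infty$. Otherwise put $N_0=Q_2\sqrt{\beta Q_1/(\varepsilon\Delta)}$ and $N=\lfloor N_0\rfloor+1$. Since $\Delta/(Q_1Q_2)+1/Q_2=1/Q_1$, the right side of (17) is at most

$$
\beta\Delta+2\sqrt{\beta\varepsilon\Delta/Q_1}+\varepsilon/Q_1,
$$

which is the right side of (6).

### Step 4: Payments that may decrease

Monotonicity was used only to obtain $c_i(q)\ge0$, and only vectors with total at most $D-x$ were needed. Suppose $H(x)>\varepsilon$ and fix such a positive vector $q$.

By [13], the game with payoffs $R_i$ and strategy sets $[0,q_i]$ has an equilibrium $q'$. Suppose $q'\ne q$. Assign cost zero to each investor with $q_i'<q_i$. Assign to each other investor its left derivative at $q'$, which is nonnegative.

By concavity, $q'$ is an equilibrium of this test market. The optimal system cost is zero, since some investor has zero cost. But the system cost at $q'$ is at least $H(x)>\varepsilon$, contradicting (2). Hence $q'=q$, which gives $c_i(q)\ge0$ for all $i$. ∎

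## Appendix V: Proof of Proposition 6

### Part 1

Let the largest jump occur at $y_0$. For $w>0$,

$$\ell_\varepsilon(y_0+w)-u_\varepsilon(y_0-w)\ge J_*-2\varepsilon/w.$$

Taking $w=4\varepsilon/J_*$ gives the lower bound. For $\varepsilon=0$, let $w\to0$.

For the upper bound, suppose $x<y$ and $u_\varepsilon(x)<p<p'<\ell_\varepsilon(y)$. Put $\sigma_0=H'_+(x)<p$ and $\sigma_1=H'_-(y)>p'$. The definitions of $u_\varepsilon$ and $\ell_\varepsilon$ give

$$
\varepsilon<\int_x^y(p-H')^+,\qquad\varepsilon<\int_x^y(H'-p')^+.
$$

The two integrands are positive on disjoint sets. They are bounded by $p-\sigma_0$ and $\sigma_1-p'$, respectively. Hence

$$
y-x\ge\frac{\varepsilon}{p-\sigma_0}+\frac{\varepsilon}{\sigma_1-p'}\ge\frac{4\varepsilon}{\sigma_1-\sigma_0-(p'-p)}.
$$

It follows that $(p'-p)/(y-x)\le(\sigma_1-\sigma_0)^2/(16\varepsilon)\le V^2/(16\varepsilon)$.

Finally, $H'$ is monotone and constant on each side of $[0,K]$. So for each $\eta>0$ there is $r>0$ such that $\sigma_1-\sigma_0\le J_*+\eta$ whenever $y-x\le r$. Thus

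$$\beta_H(\varepsilon)\le\max\{(J_*+\eta)^2/(16\varepsilon),\ V/r\},$$

which proves the limit.

### Part 2

Put $\beta'=\beta-a/2$. Define $\varepsilon_J$ by $J=2\sqrt{\varepsilon_J}(\sqrt\beta+\sqrt{\beta'})$, and let $\kappa=2\sqrt{\beta'\varepsilon_J}\le J/2$. The hypothesis on $\beta$ is equivalent to $2K(\beta-a)\ge J+b$.

Replace $H'$ near $K$ by the ramp

$$
P(y)=\bar\pi+\kappa+\beta(y-K),\qquad-\frac{\kappa}{\beta-a}\le y-K\le\frac{J-\kappa}{\beta}.
$$

It meets $H'$ at both ends. Its error $e_H(y,P(y))$ is as follows.

- At $y=K+w$ with $w\ge0$, it equals $w(J-\kappa-\beta w)\le(J-\kappa)^2/(4\beta)=\varepsilon_J$.
- At $y=K-s$ with $0\le s\le\kappa/\beta$, it equals $\kappa s-\beta's^2\le\kappa^2/(4\beta')=\varepsilon_J$.
- For larger $s$, it equals $(\kappa-(\beta-a)s)^2/(2a)$, which decreases from its value at $s=\kappa/\beta$.

Use the mirror-image ramp at $0$, with $b$ in place of $J$. The two ramps extend into $[0,K]$ by a total of at most $(J+b)/(2(\beta-a))\le K$, so they do not overlap. This proves sufficiency.

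For necessity, take $w=\sqrt{\varepsilon_J/\beta}$ and $s=\sqrt{\varepsilon_J/\beta'}=\kappa/(2\beta')\le K$. Then

$$
\ell_\varepsilon(K+w)-u_\varepsilon(K-s)-\beta(w+s)\ge J-\frac\varepsilon w-\beta w-\frac\varepsilon s-\beta's.
$$

The right side vanishes at $\varepsilon=\varepsilon_J$ and is positive for smaller $\varepsilon$. Proposition 5 therefore forces $\varepsilon\ge\varepsilon_J$. If $b>0$, the jump at $0$ is treated symmetrically.

### Part 3

Suppose $0<\varepsilon\le Jd/8$. In (6), take $s=w=4\varepsilon/J\le d/2$, $x=K-w$ and $y=K+w$. This gives

$$
J/2\le\big(\sqrt{8\beta\varepsilon/J}+\sqrt{2\varepsilon/d}\big)^2,
$$

which rearranges to (8). A guarantee with $\varepsilon=0$ would imply one for every positive $\varepsilon$, so it is excluded as well. ∎

## Appendix VI: Proof of Proposition 7

### Part 1

An investor's payment is concave in its own output, and its derivative is the price at the investor's bus. So (9) holds with nodal prices. The loss, profit and existence arguments of Appendix III then apply, with inner products in (10).

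### Part 2

Take demand $k^2$ and $N=k^3$ investors at every bus, together with a rule satisfying (2). We will let $k\to\infty$.

Let $\lambda_n(q)$ be the least marginal payment at bus $n$, and let $Q_n$ be the total output there. As in Appendix IV, inequalities (11) and (13) hold at each bus, and (12) holds for vectors. In particular, $0\le\lambda_n\le V+\varepsilon/Q_n$. With outputs at the other buses fixed, (16) also holds at bus $n$.

*A bound in the opposite direction.* Keep the other buses fixed and drop the index $n$. Concavity gives

$$
\tfrac12\|q\|^2\lambda(q)\le\sum_i\int_0^{q_i}\tau\,c_i(\tau,q_{-i})\,d\tau.
$$

By (14) and (11), the right side has average at most $Q^2M_{N+1}/(N+1)+\varepsilon Q/N$. The moments of the uniform distribution on a simplex give

$$
\operatorname{Var}_Q\|q\|^2=\frac{4(N-1)Q^4}{(N+1)^2(N+2)(N+3)}\le\frac{4Q^4}{N(N+1)^2}.
$$

So the left side has average at least $\frac{Q^2}{N+1}\big(m-(V+\varepsilon/Q)/\sqrt N\big)$. Therefore

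$$
M_{N+1}'=\frac{N+1}{Q}(m-M_{N+1})\le\frac{N+1}{Q}\left(\frac{V+\varepsilon/Q}{\sqrt N}+\frac{2\varepsilon}{Q}\right).\tag{18}
$$

*Passing to the limit.* Now average also over the simplices at the other buses. Regard the resulting functions $m_n$ and $M_{j,n}$, for $j\in\{N,N+1\}$, as functions of $y=D-Q$. On any bounded set of $y$ they are uniformly bounded, and $Q_n\sim k^2$. By (16) and (18),

$$
\partial_{y_n}M_{N,n}\le\beta+o(1),\qquad\partial_{y_n}M_{N+1,n}\ge-o(1).
$$

Moreover, $m_n-M_{j,n}=-(Q_n/j)\,\partial_{y_n}M_{j,n}$. Since $Q_n/j\to0$, integration by parts shows that this difference tends to zero as a distribution.

Choose a subsequence along which $m=(m_n)_n$ converges weak-$*$ in $L^\infty$ on every bounded set. Its limit $P^0$ takes values in $[0,V]^B$ and satisfies $0\le\partial_{y_n}P_n^0\le\beta$ as a distribution.

For fixed $y'$ and large $k$, averaging (12) gives $m(y)\cdot(y'-y)\le H(y')-H(y)+\varepsilon$. This inequality is linear in $m$, so it passes to the limit. Using all rational $y'$, we get $e_H(y,P^0(y))\le\varepsilon$ almost everywhere.

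*Smoothing.* Convolve $P^0$ with a smooth probability density supported in the $\ell_1$-ball of radius $\eta$. The derivative bounds are preserved. On $[0,V]^B$, the error $e_H(y,p)$ is convex in $p$ and $V$-Lipschitz in $y$ for the $\ell_1$-norm. The result is therefore an $(\varepsilon+V\eta,\beta)$-price map.

### Part 3

Let $p_0=(V/2,\dots,V/2)$ and

$$
G(y)=\min_v\{H(y-v)+p_0\cdot v+\tfrac12\beta\|v\|^2\}.
$$

Up to a translation and a constant, $G$ is a Moreau envelope. It is therefore convex with a $\beta$-Lipschitz gradient [16]. At the minimizer $v$,

$$P(y):=\nabla G(y)=p_0+\beta v\in\partial H(y-v).$$

For any $\sigma\in\partial H(y)\subseteq[0,V]^B$,

$$
e_H(y,P(y))=H(y)-H(y-v)-P(y)\cdot v\le(\sigma-p_0)\cdot v-\beta\|v\|^2\le\frac{\|\sigma-p_0\|^2}{4\beta}\le\frac{BV^2}{16\beta}.
$$

By part 1, this bound is attainable.

With zero CER and line capacities, $H(y)=V\sum_ny_n^+$. Taking $y'=0$ in (3), any $(\varepsilon',\beta)$-price map satisfies $\varepsilon'\ge H(y)-P(y)\cdot y$. Average this over $y\in\{-w,w\}^B$. Changing $y_n$ from $-w$ to $w$ raises $P_n$ by at most $2\beta w$, so

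$$
\varepsilon'\ge B\,(Vw/2-\beta w^2).
$$

The choice $w=V/(4\beta)$ gives $\varepsilon'\ge BV^2/(16\beta)$. By part 2, the same bound holds for every attainable $\varepsilon$. ∎
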